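# On the Cost of Extending Rényi and Concentrated Differential Privacy from Restricted Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data can be differentially private through the randomness of sampling alone, but such guarantees are often proved only on a restricted class of datasets. For pure differential privacy, any restriction can be removed at a factor of two in the privacy parameter, without changing the output on the class. We determine the corresponding worst-case cost for Rényi-type privacy, up to logarithmic factors.

Suppose that a mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) on a class of $n$-record datasets, with the usual group privacy bound between every two datasets of the class. We show that it always extends to an $O(\rho(n\log n)^{2/3})$-zCDP mechanism on all datasets. We also show that $\Omega(\rho n^{2/3})$ is necessary for a high-dimensional Gaussian generator on a suitable class. The logarithm is not needed when $\rho\ge n^{-2/3}\log n$. If only one fixed Rényi order $\alpha$ is required and $C_\alpha/n^2\le\rho\le1$, the worst-case cost is $\rho^{2/3}$ up to powers of $\log n$, and it is $\Theta(\log n)$ for fixed $\rho$.

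Consequently, a generator with per-record parameter $O(1/n^2)$ on any class can be extended so that $n$ synthetic records have an unconditional privacy parameter tending to zero. Our extensions are not claimed to be computationally efficient.

## 1 Introduction

An organization that cannot share its records may fit a model to them and share samples from the model instead. If the model stays secret, the act of sampling already hides something about each record. Miura et al. [17] quantified this effect for the generator that samples from the normal distribution with the mean vector and covariance matrix of the data. With the other parameters fixed, their Rényi differential privacy bound is of order $1/n^2$ per synthetic record. A synthetic dataset as large as the original one is thus protected without added noise.

Their guarantee compares only datasets whose covariance matrices have all eigenvalues above a fixed threshold. Some restriction of this kind is to be expected, since sampling from a degenerate model hides little. Differential privacy, however, is a statement about all datasets. For a more complicated generator, the class of well-behaved datasets may have no useful structure. This raises the following question.

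> Can a generator that is private on a class of datasets be made private on all datasets, without changing its output on the class?

For pure differential privacy, Borgs et al. [3] showed that doubling $\varepsilon$ always suffices. Their construction uses a pointwise bound on likelihood ratios, which Rényi guarantees do not provide. To our knowledge, no general counterpart has been given for Rényi, concentrated or Gaussian differential privacy. For zCDP, the trivial extension multiplies $\rho$ by $n^2$ and so erases the whole benefit of a large dataset.

In this paper, we answer the question for mechanisms that satisfy the zCDP group privacy bound between every two datasets of the class. Neighboring datasets differ by the replacement of one record.

- For zCDP, the worst-case factor lies between constant multiples of $n^{2/3}$ and $(n\log n)^{2/3}$. It is $\Theta(n^{2/3})$ when $\rho\ge n^{-2/3}\log n$ (Theorem 3.1). The upper bound does not depend on the record space, the output space or the class.
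- For a single Rényi order $\alpha$ and $C_\alpha/n^2\le\rho\le1$, the parameter $\rho$ becomes $\rho^{2/3}$ up to powers of $\log n$. For fixed $\alpha$ and $\rho$, the cost still diverges, at the rate $\Theta(\log n)$ (Theorem 3.2).
- For vector-valued statistics, the worst-case factor lost in extending $\ell_2$-sensitivity is $\Theta(n^{1/3})$ (Theorem 3.4).

Thus the extension principle of pure differential privacy fails for Rényi-type privacy, but the loss is small enough for full-size releases. A per-record zCDP parameter of $O(1/n^2)$ on any class gives an unconditional parameter of $O(n^{-1/3}\log^{2/3}n)$ for $n$ synthetic records (Corollary 5.1).

The lower bounds use a specially constructed class and a dimension that is large compared with $n$. They do not say that the particular restriction in [17] is costly.

## 2 Preliminaries

This section fixes notation and collects the standard facts that we use.

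### 2.1 Notations

Records belong to a set $\mathcal X$, and datasets to $\mathcal X^n$. We write $\operatorname{dist}(D,D')$ for the number of positions in which two datasets differ, and call them **neighboring** if it is one.

A **mechanism** assigns to each dataset a probability distribution on a fixed measurable space. We do not require measurability in the dataset, which is automatic when $\mathcal X$ is countable. Our lower bounds use a finite $\mathcal X$.

The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$. Their values may change from line to line. We set $\psi(v):=\min\{v,\sqrt v\}$. This function is increasing and subadditive.

### 2.2 Differential Privacy

For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
It is nondecreasing in $\alpha$, is at least the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$, is jointly quasi-convex, and does not increase under post-processing [9].

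**Definition 2.1 ([5, 16]).** A mechanism $\mathcal M$ is **$(\alpha,\varepsilon)$-RDP** if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\varepsilon$ for all neighboring $D,D'$. It is **$\rho$-zCDP** if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

**Proposition 2.2 (Mironov [16]).** For $\alpha>1$, every event $S$, and $p,q>1$ with $1/p+1/q=1$,
$$P(S)\le\big(e^{D_\alpha(P\|Q)}Q(S)\big)^{1-1/\alpha},\tag{1}$$
$$D_\alpha(P\|Q)\le\frac{\alpha-1/p}{\alpha-1}D_{p\alpha}(P\|R)+D_{q(\alpha-1/p)}(R\|Q).\tag{2}$$

We define
$$\Delta(P,Q):=\sup_{\alpha>1}\sqrt{\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}/\alpha}.$$
The next lemma is a form of group privacy for zCDP [5].

**Lemma 2.3.** $\Delta$ satisfies the triangle inequality.

*Proof.* We may assume that $a=\Delta(P,R)$ and $b=\Delta(R,Q)$ are positive and finite. With $p=1+\frac ba\cdot\frac{\alpha-1}\alpha$, inequality (2) gives
$$D_\alpha(P\|Q)\le\alpha(1+b/a)a^2+\alpha(1+a/b)b^2=\alpha(a+b)^2.$$
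The other direction is symmetric. ∎

### 2.3 Mechanisms on Restricted Datasets

**Definition 2.4.** Let $\emptyset\ne\mathcal H\subseteq\mathcal X^n$. A mechanism $\mathcal M$ defined on $\mathcal H$ is **$\rho$-zCDP on $\mathcal H$** if
$$\Delta(\mathcal M(D),\mathcal M(D'))\le\sqrt\rho\,\operatorname{dist}(D,D')\qquad\text{for all }D,D'\in\mathcal H.\tag{3}$$
An **extension** of $\mathcal M$ is a mechanism $\mathcal M'$ on $\mathcal X^n$ with $\mathcal M'(D)=\mathcal M(D)$ for all $D\in\mathcal H$.

By Lemma 2.3, condition (3) is necessary for a $\rho$-zCDP extension to exist. A condition on neighboring pairs alone would not suffice. If $\mathcal H$ contains no such pair, even publishing the dataset satisfies it.

**Definition 2.5.** $Z(n,\rho)$ is the infimum of all $\rho'$ such that every mechanism that is $\rho$-zCDP on some $\mathcal H\subseteq\mathcal X^n$, for any $\mathcal X$, has a $\rho'$-zCDP extension. $R_\alpha(n,\rho)$ is the analogous infimum of $\varepsilon$ for $(\alpha,\varepsilon)$-RDP extensions.

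### 2.4 Properties of Sub-Gaussian Variables

We call $W$ **$s$-sub-Gaussian** if $\log\mathbb E e^{\lambda(W-\mathbb EW)}\le\lambda^2s^2/2$ for all real $\lambda$.

**Proposition 2.6 (see [4]).**

1. If $\mathbb E\exp(W^2/s^2)\le e$, then $W$ is $Cs$-sub-Gaussian.
2. An $s$-Lipschitz function of a vector with distribution $\mathcal N(v,I)$ is $s$-sub-Gaussian.
3. If $W$ is $s$-sub-Gaussian under $Q$, then $|\mathbb E_PW-\mathbb E_QW|\le s\sqrt{2\,\mathrm{KL}(P\|Q)}$.

## 3 Main Theorems

Our first result concerns extensions that are private at all Rényi orders simultaneously.

**Theorem 3.1.** For all $n\ge2000$ and $\rho>0$,
$$c\,\rho\,n^{2/3}\le Z(n,\rho)\le C\rho\,(n\log n)^{2/3}.$$
If $\rho\ge n^{-2/3}\log n$, then $Z(n,\rho)\le C\rho\,n^{2/3}$.

The second result concerns one order.

**Theorem 3.2.** For every $\alpha>1$ and $C_\alpha/n^2\le\rho\le1$,
$$c_\alpha\big(\rho^{2/3}+\rho\log n\big)\le R_\alpha(n,\rho)\le C_\alpha\min\big\{(\rho\log^2n)^{2/3},\ \sqrt\rho\,\log n\big\}.$$
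The lower bound $c_\alpha\rho^{2/3}$ remains true if $\mathcal M'(D)$ only has to be within total variation distance $1/10$ of $\mathcal M(D)$ for $D\in\mathcal H$.

All these lower bounds are attained by generators of the form $\mathcal M(D)=\mathcal N(\mu_D,s^2I)$. Here $\mu_D$ is the mean vector of $D$, the number $s$ is fixed, and $\mathcal X$ is a finite subset of $[-1,1]^d$ with $d$ large.

Theorem 3.1 transfers to Gaussian differential privacy [7]. Let $\Phi$ be the standard normal distribution function, and set
$$\Delta_G(P,Q):=\sup_S|\Phi^{-1}(P(S))-\Phi^{-1}(Q(S))|.$$
A mechanism is $\mu$-GDP on $\mathcal H$ if $\Delta_G(\mathcal M(D),\mathcal M(D'))\le\mu\operatorname{dist}(D,D')$ for all $D,D'\in\mathcal H$.

**Corollary 3.3.** For $n\ge2000$, every mechanism that is $\mu$-GDP on $\mathcal H$ has a $C\mu(n\log n)^{1/3}$-GDP extension. In the worst case, a parameter of at least $c\mu n^{1/3}$ is necessary.

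*Proof.* It suffices to show that $\Delta$ and $\Delta_G$ are comparable. The inequality $\Delta\le\Delta_G/\sqrt2$ is the known implication from $\mu$-GDP to $\mu^2/2$-zCDP [7].

Conversely, if $b=\sqrt{-\log Q(S)}$ exceeds $\Delta$, then (1) with $\alpha=b/\Delta$ gives $\sqrt{-\log P(S)}\ge b-\Delta$. Apply this in both directions, to $S$ and to its complement. The function
$$h(u)=\sqrt{-\log(1-u)}-\sqrt{-\log u}$$
then satisfies $|h(P(S))-h(Q(S))|\le2\Delta$. For $u\le1/2$, the usual normal tail estimate gives $(\Phi^{-1})'(u)\le C/(u\sqrt{-\log u})$. By symmetry, $(\Phi^{-1})'\le Ch'$ on $(0,1)$. Hence $\Delta_G\le C\Delta$. ∎

For statistics released with Gaussian noise, no logarithm is needed.

**Theorem 3.4.** Let $n\ge2000$. Suppose that $f:\mathcal H\to\mathbb R^d$ satisfies $\|f(D)-f(D')\|\le\operatorname{dist}(D,D')$ in the Euclidean norm. Then $f$ extends to a function on $\mathcal X^n$ with $\ell_2$-sensitivity at most $Cn^{1/3}$. For some $\mathcal X,\mathcal H,d$ and $f$, every extension has $\ell_2$-sensitivity at least $cn^{1/3}$.

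## 4 Proofs of the Main Theorems

The outline is as follows. First, we rewrite zCDP as a pointwise condition on densities (Lemmas 4.1 and 4.2). Next, we extend $\mathcal M$ to the datasets within distance $\ell$ of $\mathcal H$, at a cost of about $\rho\ell$ (Proposition 4.3). Over the same $\ell$ steps, we deform the output into a fixed distribution, at a cost of $\rho n^2/\ell^2$. The two costs balance at $\ell=n^{2/3}$. Finally, we construct a generator for which one of the two must be paid.

Throughout, $t(D):=\min_{E\in\mathcal H}\operatorname{dist}(D,E)$. We fix $D_*\in\mathcal H$ and set $P_*:=\mathcal M(D_*)$. By (3), each $\mathcal M(E)$ with $E\in\mathcal H$ has a density $p_E$ with respect to $P_*$, which we choose positive and finite everywhere. In Sections 4.1–4.4, all integrals are with respect to $P_*$.

### 4.1 A Pointwise Form of zCDP

Let $\varphi(s)=\sqrt s$ for $s\ge1$, and $\varphi(s)=(1+s)/2$ for $s\le1$. This is an increasing concave bijection of $\mathbb R$. For positive numbers $m$ and $u$, set
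$$\varphi_m(u):=\varphi(\log(m/u)),\qquad r_m(u):=\sqrt{\log(m/u)},$$
where $r_m(u)$ is defined only for $u\le m$. Both functions decrease in $u$. We use two elementary facts.

**(F1)** The differences $|\varphi_m(u)-\varphi_m(v)|$ and $|r_m(u)-r_m(v)|$ are nonincreasing in $m$. If $m\ge\max\{u,v\}$, the first is at most the second.

**(F2)** If $|\varphi_m(u)-\varphi_m(v)|\le\mu$, then
$$|\log(u/v)|\le\mu^2+2\mu\sqrt{\max\{1,\log(m/u)\}}.$$

Fact (F1) follows from concavity and from $\varphi'(s)\le1/(2\sqrt s)$ for $s>0$. Fact (F2) follows by integrating $(\varphi^{-1})'(z)=2\max\{z,1\}$.

**Lemma 4.1 (Existence of a majorant).** Let $P,Q$ have positive densities $p,q$, and let $\Delta(P,Q)\le s$ with $s>0$. There is a function $m\ge\max\{p,q\}$ such that $\int m\le4$ and $|r_m(p)-r_m(q)|\le\sqrt2\,s$ everywhere.

*Proof.* Put $z=|\log(p/q)|$ and $\mu=\sqrt2\,s$, and define
$$w:=\frac{(z-\mu^2)_+^2}{4\mu^2},\qquad m:=e^w\max\{p,q\}.$$
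Since $z\le\mu^2+2\mu\sqrt w$, we have $|r_m(p)-r_m(q)|=\sqrt{w+z}-\sqrt w\le\mu$.

For $\lambda>0$, we have $\mathbb E_P(p/q)^\lambda\le e^{\lambda(\lambda+1)s^2}$. The Chernoff bound gives
$$P\big(\log(p/q)>s^2+x\big)\le e^{-x^2/(4s^2)}\qquad(x>0).$$
Therefore $P(p\ge q,\ w>u)\le e^{-2u}$ for $u>0$, and $\int_{p\ge q}m\le1+\int_0^\infty e^{-u}du=2$. The set where $q>p$ is treated in the same way. ∎

We call this $m$ a **majorant** of the pair. The converse allows unnormalized densities and a majorant of large mass.

**Lemma 4.2 (Privacy from a majorant).** Let $f,g,m$ be positive integrable functions, and let $K\ge1$. Suppose that
$$|\varphi_m(f)-\varphi_m(g)|\le\mu\ \text{ a.e.},\qquad\int m\le e^K\min\Big\{\int f,\int g\Big\}.$$
Then the distributions $P\propto f$ and $Q\propto g$ satisfy
$$\Delta(P,Q)^2\le C\big(\mu^2+\psi(\mu^2K)\big).$$

*Proof.* By symmetry, it suffices to bound $D_\alpha(P\|Q)$. Put $W=\log(f/g)$ and $s=\max\{1,\log(m/f)\}$. Then
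$$D_\alpha(P\|Q)=\frac{\log\mathbb E_Pe^{(\alpha-1)W}}{\alpha-1}+\log\mathbb E_Pe^{-W}.\tag{4}$$
We have $\mathbb E_Pe^s\le e+e^K\le e^{2K}$. By (F2), $|W|\le\mu^2+2\mu\sqrt s$.

Suppose that $\mu^2K\le1$. Then $|W|\le3\mu\sqrt s$, and Jensen's inequality gives
$$\mathbb E_P\exp\big(W^2/(18\mu^2K)\big)\le\mathbb E_Pe^{s/(2K)}\le e.$$
Thus $W$ is $C\mu\sqrt K$-sub-Gaussian. Its mean cancels in (4), so $D_\alpha(P\|Q)\le C\alpha\mu^2K$.

Suppose that $\mu^2K>1$. For $\lambda>0$,
$$\lambda|W|\le\lambda(\mu^2+3\mu\sqrt K)+\lambda^2\mu^2+(s-2K)_+.$$
Also $\mathbb E_Pe^{(s-2K)_+}\le2$. For $\alpha\ge2$, equation (4) gives
$$D_\alpha(P\|Q)\le2(\mu^2+3\mu\sqrt K)+\alpha\mu^2+2\log2\le C\alpha(\mu^2+\mu\sqrt K).$$
For $\alpha<2$, use $D_\alpha\le D_2$. ∎

### 4.2 Extension to a Neighborhood

**Proposition 4.3.** Let $\mathcal M$ be $\rho$-zCDP on $\mathcal H$, let $n,\ell\ge2$ be integers, and set $\mathcal U=\{D:t(D)\le\ell\}$. There are distributions $Q_D$ for $D\in\mathcal U$ such that $Q_D=\mathcal M(D)$ on $\mathcal H$ and
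$$\Delta(Q_D,Q_{D'})^2\le\rho_\ell:=C\big(\rho\ell+\psi(\rho\ell\log n)\big)$$
for all neighboring $D,D'\in\mathcal U$.

A dataset may have infinitely many elements of $\mathcal H$ near it, so we cannot add up all their majorants. We instead use a small set of representatives that nearby datasets share.

*Proof.* **Step 1: Representatives.** A *subcube of dimension $k$* is a set of datasets obtained by fixing the records in $n-k$ positions. For each subcube $F$ that meets $\mathcal H$, choose one element $E(F)\in F\cap\mathcal H$.

An *edge* is a neighboring pair in $\mathcal U$. For an edge $\mathbf e$, let $\mathcal R(\mathbf e)$ consist of all $E(F)$ such that $F$ meets $\mathcal H$, has dimension at most $2\ell$, and contains an endpoint of $\mathbf e$. Then
$$1\le|\mathcal R(\mathbf e)|\le2(n+1)^{2\ell}.$$

Let $m_{\mathbf e}$ be the sum, over all $E,E'\in\mathcal R(\mathbf e)$, of the majorants of $(p_E,p_{E'})$ given by (3) and Lemma 4.1. For $E=E'$ we use $p_E$ itself. Then
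$$\int m_{\mathbf e}\le16(n+1)^{4\ell}.\tag{5}$$
By (F1), for all $E,E'\in\mathcal R(\mathbf e)$,
$$|\varphi_{m_{\mathbf e}}(p_E)-\varphi_{m_{\mathbf e}}(p_{E'})|\le\sqrt{2\rho}\,\operatorname{dist}(E,E').\tag{6}$$

**Step 2: Propagation along walks.** Set $\Lambda:=14\sqrt{2\rho}$. Consider a walk $D_0,\dots,D_T$ in $\mathcal U$ with $D_0\in\mathcal H$, and write $\mathbf e_j=\{D_j,D_{j+1}\}$. Define positive functions $u_j$ by
$$u_0=p_{D_0},\qquad\varphi_{m_{\mathbf e_j}}(u_{j+1})=\varphi_{m_{\mathbf e_j}}(u_j)+\Lambda.\tag{7}$$
We call $u_T$ the *value* of the walk. We claim that
$$D_T\in\mathcal H\quad\Longrightarrow\quad u_T\le p_{D_T}.\tag{8}$$

The case $T=0$ is clear. For $T\ge1$, we cut the walk into blocks that become short near its ends. Put $w(j)=\min\{\ell,j,T-j\}$, so that $t(D_j)\le w(j)$. Starting from $j_0=0$, define
$$h_k=\max\{1,\lfloor w(j_k)/2\rfloor\},\qquad j_{k+1}=j_k+h_k,$$
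until $j_b=T$. Block $k$ is the part of the walk from $j_k$ to $j_{k+1}$. The first and last blocks have length one. Since $w$ is 1-Lipschitz, for $0<k<b$ we have
$$w(j_k)\le3h_k,\qquad w(j_k)\le4h_{k-1},\qquad h_k\le2h_{k-1},\qquad h_{k-1}\le\max\{1,w(j_k)\}\le3h_k.$$

For $0<k<b$, let $F_k$ be the smallest subcube containing blocks $k-1$ and $k$ and one element of $\mathcal H$ nearest to $D_{j_k}$. Then
$$\dim F_k\le h_{k-1}+h_k+w(j_k)\le\min\{7h_{k-1},\,7h_k,\,2\ell\}.$$
Put $F_0=\{D_0\}$, $F_b=\{D_T\}$ and $E_k=E(F_k)$.

Every edge of block $k$ has an endpoint in $F_k$ and an endpoint in $F_{k+1}$. Hence $E_k,E_{k+1}\in\mathcal R(\mathbf e)$ for every such edge. Moreover,
$$\operatorname{dist}(E_k,E_{k+1})\le14h_k.$$
Indeed, $F_k$ and $F_{k+1}$ intersect unless $T=1$, and in that case the distance is one.

Fix an output point. We show by induction that $u_{j_k}\le p_{E_k}$ at this point. This holds for $k=0$. Let $m$ be the smallest value of $m_{\mathbf e}$ at the point among the edges of block $k$. By (F1) and (7), each step in the block increases $\varphi_m(u_j)$ by at least $\Lambda$. Therefore
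$$\varphi_m(u_{j_{k+1}})\ge\varphi_m(u_{j_k})+\Lambda h_k\ge\varphi_m(p_{E_k})+\Lambda h_k\ge\varphi_m(p_{E_{k+1}}).$$
The last inequality is (6) for the edge that attains the minimum. Since $\varphi_m$ is decreasing, this completes the induction and proves (8).

**Step 3: The extension.** For $D\in\mathcal U$, let $q_D$ be the essential supremum of the values of all walks in $\mathcal U$ from $\mathcal H$ to $D$. By (8) and the walk of length zero, $q_D=p_D$ almost everywhere for $D\in\mathcal H$.

Let $\mathbf e=\{D,D'\}$ be an edge. Any walk to one endpoint can be continued to the other. The update (7) is continuous and increasing, and an essential supremum is the supremum of a countable subfamily. It follows that
$$|\varphi_{m_{\mathbf e}}(q_D)-\varphi_{m_{\mathbf e}}(q_{D'})|\le\Lambda\quad\text{a.e.},\tag{9}$$
provided that these functions are finite, which we check next.

**Step 4: Total mass.** Take a shortest path between $D$ and a nearest $E\in\mathcal H$. It lies in $\mathcal U$ and has at most $\ell$ edges. Let $\bar m$ be $p_E$ plus the sum of $m_{\mathbf e}$ over these edges. By (F1), each update along this path changes $\varphi_{\bar m}$ by at most $\Lambda$.

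Let $u$ be the value of any walk to $D$. Continuing the walk to $E$ and using (8), we obtain
$$\varphi_{\bar m}(u)\ge\varphi_{\bar m}(p_E)-\Lambda\ell\ge\tfrac12-\Lambda\ell.$$
Thus $q_D\le e^{2\Lambda\ell}\bar m$, and $q_D$ is integrable.

Now let $u$ be the value of the path from $E$ to $D$ itself. With $s=\max\{1,\log(\bar m/p_E)\}$, fact (F2) gives $\log(p_E/u)\le2\Lambda^2\ell^2+s$. Two applications of Jensen's inequality under $\mathcal M(E)$ yield
$$\log\int q_D\ge-2\Lambda^2\ell^2-\log\Big(e+\int\bar m\Big).$$

Let $Q_D\propto q_D$. By (5), (9) and the last display, Lemma 4.2 applies to each edge with $\mu=\Lambda$ and $K=C(\ell\log n+\rho\ell^2)$. Finally,
$$\psi(\Lambda^2K)\le C\big(\psi(\rho\ell\log n)+\psi(\rho^2\ell^2)\big),$$
and $\psi(\rho^2\ell^2)\le\rho\ell$. ∎

By Lemma 2.3, these distributions also satisfy
$$\Delta(Q_D,P_*)\le n\sqrt\rho+t(D)\sqrt{\rho_\ell}.\tag{10}$$

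### 4.3 Upper Bounds in Theorem 3.1

For positive $q,p$ and $\kappa\in[0,1]$, define
$$\Gamma_\kappa(q,p):=\max\{q,\ q^{\kappa^2}p^{1-\kappa^2}\}.$$
Thus $\Gamma_1(q,p)=q$ and $\Gamma_0(q,p)=\max\{q,p\}$.

**Lemma 4.4 (Deformation).** Let $m\ge\max\{q,p\}$, $a=r_m(q)$ and $b=r_m(p)$. Then $r_m(\Gamma_\kappa(q,p))$ is 1-Lipschitz in each of $a$ and $b$, and $2|a-b|$-Lipschitz in $\kappa$.

*Proof.* We have
$$r_m(\Gamma_\kappa(q,p))=\min\Big\{a,\sqrt{\kappa^2a^2+(1-\kappa^2)b^2}\Big\}.$$
This proves the claim for $a$ and $b$. If $a\le b$, the expression does not depend on $\kappa$. If $a>b$, its derivative at $\kappa>0$ is nonnegative and equals
$$\frac{\kappa(a^2-b^2)}{\sqrt{\kappa^2a^2+(1-\kappa^2)b^2}}\le\frac{a^2-b^2}a\le2(a-b).\qquad∎$$

Take $\ell=2J$ in Proposition 4.3. For $D\in\mathcal U$, let $q$ and $p$ be the probability densities of $Q_D$ and $P_*$, and set
$$f_D:=\begin{cases}\Gamma_{1-t(D)/J}(q,p),&t(D)\le J,\\ \Gamma_{t(D)/J-1}(p,q),&J\le t(D)\le2J.\end{cases}$$
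The two formulas agree at $t(D)=J$, and $1\le\int f_D\le2$.

Define $\mathcal M'(D)\propto f_D$ on $\mathcal U$, and $\mathcal M'(D)=P_*$ elsewhere. This is an extension of $\mathcal M$, and it equals $P_*$ whenever $t(D)\ge\ell$. It remains to compare neighboring $D,D'\in\mathcal U$.

Let $m$ be the sum of the majorants of $(Q_D,Q_{D'})$ and $(Q_D,P_*)$, so that $\int m\le8$. We first change $t(D)$ to $t(D')$, and then change $Q_D$ to $Q_{D'}$. By (F1), Lemma 4.4 and (10),
$$|r_m(f_D)-r_m(f_{D'})|\le\frac{2\sqrt2\,(n\sqrt\rho+\ell\sqrt{\rho_\ell})}J+\sqrt{2\rho_\ell}.$$
Fact (F1) and Lemma 4.2 with $K=3$ now give
$$Z(n,\rho)\le C\Big(\rho\ell+\psi(\rho\ell\log n)+\frac{\rho n^2}{\ell^2}\Big).$$

An even $\ell$ of order $n^{2/3}(\log n)^{-1/3}$ gives the bound $C\rho(n\log n)^{2/3}$. An even $\ell$ of order $n^{2/3}$ gives
$$Z(n,\rho)\le C\Big(\rho n^{2/3}+\sqrt{\rho n^{2/3}\log n}\Big).$$
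This is at most $C\rho n^{2/3}$ when $\rho n^{2/3}\ge\log n$. ∎

### 4.4 Upper Bound in Theorem 3.2

At one fixed order, probabilities may decay doubly exponentially along a path. This permits a faster deformation.

The assumptions allow us to take $n$ large in terms of $\alpha$. Set
$$\beta=2\alpha,\qquad v=\rho\log^2n,\qquad\eta=\min\{v^{2/3},v^{1/2}\},$$
and apply Proposition 4.3 with
$$\ell=2+\big\lceil64\alpha\log n\cdot\max\{1,v^{-1/3}\}\big\rceil.$$
If $v\le1$, then $\rho\ell\log n\le C_\alpha v^{2/3}$. If $v>1$, both $\rho\ell$ and $\sqrt{\rho\ell\log n}$ are at most $C_\alpha\sqrt v$, because $\rho\le1$. In either case,
$$\rho_\ell\le C_\alpha\eta\le C_\alpha\log n.$$

Let $x_1,\dots,x_{\ell-1}$ be equally spaced from $-4\log n$ to $4\log n$. Their spacing $h$ satisfies $\beta h\le1/4$ and $h^2\le\eta$. Define weights by
$$w_0=0,\qquad w_\ell=1,\qquad\log\frac{w_j}{1-w_j}=\sinh x_j\quad(0<j<\ell).$$
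Put $Q_{D,j}=(1-w_j)Q_D+w_jP_*$. Our extension is $\mathcal M'(D)=Q_{D,t(D)}$ on $\mathcal U$, and $P_*$ elsewhere. We bound three kinds of change at order $\beta$, in both directions.

**Changing the dataset.** For neighboring $D,D'\in\mathcal U$, quasi-convexity gives $D_\beta(Q_{D,j}\|Q_{D',j})\le\beta\rho_\ell$.

**Changing an interior weight.** By post-processing, it suffices to compare Bernoulli distributions with log-odds $\theta=\sinh x$ and $\theta'=\sinh(x\pm h)$. We have $|\theta-\theta'|\le2h(1+|\theta|)$. With $L(\theta)=\log(1+e^\theta)$, their divergence is
$$\frac{L(\beta\theta+(1-\beta)\theta')-\beta L(\theta)+(\beta-1)L(\theta')}{\beta-1}\le\frac\beta2(\theta-\theta')^2\sup_{|\xi-\theta|\le\beta|\theta-\theta'|}L''(\xi).$$
In this range $|\xi|\ge(|\theta|-1)/2$, and $L''(\xi)\le e^{-|\xi|}$. The divergence is therefore at most
$$2\beta h^2(1+|\theta|)^2e^{(1-|\theta|)/2}\le C\beta h^2.$$

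**Changing an end weight.** We have $w_1=1-w_{\ell-1}\le e^{-n^4/3}$. By (10), the order-$\beta$ divergences between $Q_D$ and $P_*$ are at most $C_\alpha n^2\log n\le n^3$. For a mixture $R=(1-w)Q+wP$, Minkowski's inequality and the bound $R\ge(1-w)Q$ give
$$D_\beta(R\|Q)\le\frac\beta{\beta-1}\log\big(1+we^{D_\beta(P\|Q)}\big),\qquad D_\beta(Q\|R)\le-\log(1-w).$$
Each end step thus costs at most $2e^{-n}$. This is at most $C\eta$, since $\rho\ge1/n^2$.

A neighboring pair in $\mathcal U$ involves one change of dataset and at most one change of weight. Any other neighboring pair has output $P_*$ on both sides. Inequality (2) with $p=q=2$ shows that $\mathcal M'$ is $(\alpha,C_\alpha\eta)$-RDP. ∎

### 4.5 Lower Bounds

The construction uses records that consist of a common signal of length one and nearly orthogonal noise vectors of length $\sqrt\ell$, in suitable units. Replacing $k\ge\ell$ records changes their sum by only $O(k)$. The sum therefore has small sensitivity on a class whose datasets are at least $\ell$ apart. An extension that stays accurate between these datasets must, however, reveal individual records at the scale $\sqrt\ell$.

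**The generator.** Fix $n$, $\rho$ and an integer $1\le\ell\le n/10$. The dimension $d$ will be large in terms of these three parameters. Choose a finite set $\mathcal X\subset\mathbb R^d$ and a measurable rounding map $\mathbb R^d\to\mathcal X$ that moves each point of norm at most $2\sqrt{\ell d}$ by at most one.

Let $\mathcal T$ be the set of datasets $(z_1,\dots,z_n)\in\mathcal X^n$ such that
$$\Big\|\sum_{i\in I}z_i\Big\|\le2\sqrt d\,\max\{|I|,\ell\}\qquad\text{for all }I\subseteq\{1,\dots,n\}.$$
Write $S(D)$ for the sum of the records of $D$. For $D,D'\in\mathcal T$,
$$\|S(D)-S(D')\|\le4\sqrt d\,\max\{\operatorname{dist}(D,D'),\ell\}.\tag{11}$$

Let $\mathcal H$ be a maximal subset of $\mathcal T$ whose elements are pairwise at distance at least $\ell$. On $\mathcal H$, define
$$\mathcal M(D):=\mathcal N\big(aS(D)/\sqrt d,\ I\big),\qquad a:=\sqrt{\rho/8}.$$
Since $D_\alpha(\mathcal N(v,I)\|\mathcal N(v',I))=\alpha\|v-v'\|^2/2$, inequality (11) shows that $\mathcal M$ is $\rho$-zCDP on $\mathcal H$. Rescaling the records and the output puts it in the form stated after Theorem 3.2.

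**The experiment.** Let $\theta,\xi_1,\dots,\xi_n$ be independent with distribution $\mathcal N(0,I_d)$. Put $x_i=\theta+\sqrt\ell\,\xi_i$, and let $D$ consist of the rounded $x_i$. For a mechanism $\mathcal M'$ on $\mathcal X^n$ with outputs in $\mathbb R^d$, draw $Y\sim\mathcal M'(D)$ and set
$$U:=\frac Y{\max\{\|Y\|,\sqrt d\}},\qquad A:=\langle U,\theta\rangle.$$
The next lemma is a version of the fingerprinting argument [6, 8].

**Lemma 4.5 (Privacy bounds the correlation).** Suppose that the KL divergence between outputs of $\mathcal M'$ on neighboring datasets is at most $\varepsilon$. For every Lipschitz function $\chi:\mathbb R\to[-1,1]$,
$$\mathbb E\big[A\chi(A)-\|U\|^2\chi'(A)\big]\le n\sqrt{2\varepsilon/\ell}.$$

*Proof.* Given $(x_1,\dots,x_n,Y)$, the vector $\theta$ is Gaussian. The gradient of its log-density is $-\theta+\ell^{-1/2}\sum_i\xi_i$. Integration by parts in the direction $U$ gives
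$$\mathbb E\big[A\chi(A)-\|U\|^2\chi'(A)\big]=\ell^{-1/2}\sum_i\mathbb E\big[\langle U,\xi_i\rangle\chi(A)\big].$$

Fix $i$, and consider the experiment in which record $i$ is replaced by a fixed record before $\mathcal M'$ is run. The KL divergence from the original joint law of $(\theta,\xi_1,\dots,\xi_n,Y)$ to the new one is at most $\varepsilon$. In the new experiment, $\xi_i$ is independent of $(\theta,Y)$. There, $\langle U,\xi_i\rangle\chi(A)$ is centered and 1-sub-Gaussian. By Proposition 2.6(3), its original expectation is at most $\sqrt{2\varepsilon}$. ∎

Call $(\theta,D)$ *good* if
$$D\in\mathcal T,\qquad\|\theta\|\le1.1\sqrt d,\qquad\langle S(D),\theta\rangle\ge0.95\,nd.$$
The quantities $\|\sum_{i\in I}x_i\|^2/d$, $\|\theta\|^2/d$ and $\langle\sum_ix_i,\theta\rangle/d$ are averages of $d$ independent sub-exponential variables. Their means are $|I|^2+\ell|I|$, $1$ and $n$. Rounding is negligible at this scale. Hence the probability of not being good is exponentially small in $d$. In particular, $\mathbb E[\|\theta\|;\text{ not good}]\to0$ as $d\to\infty$.

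**Lemma 4.6 (Correlation on the class).** For large $d$ and every good $(\theta,D)$, there is $E\in\mathcal H$ with $\operatorname{dist}(D,E)<\ell$ and the following property. Under $Y\sim\mathcal M(E)$, the variable $A$ has mean at least $an/2$ and is $1.1$-sub-Gaussian. In particular,
$$\Pr_{Y\sim\mathcal M(E)}[A<an/4]\le e^{-\rho n^2/400}.\tag{12}$$

*Proof.* Maximality of $\mathcal H$ gives $E$ with $\operatorname{dist}(D,E)<\ell$. By (11),
$$\langle S(E),\theta\rangle/d\ge0.95n-4.4\ell\ge0.51n.$$
Thus $\langle Y,\theta\rangle/\sqrt d$ has mean at least $0.51an$. Its difference from $A$ is
$$\frac{\langle Y,\theta\rangle}{\sqrt d}\Big(1-\frac{\sqrt d}{\|Y\|}\Big)_+.$$
The mean of $Y$ has norm at most $2an$. Hence the first factor is bounded in $L^2$ and the second tends to zero in $L^2$, uniformly over good pairs. The mean of $A$ is therefore at least $an/2$ for large $d$.

The map $Y\mapsto U$ is $d^{-1/2}$-Lipschitz, so $A$ is $1.1$-Lipschitz in $Y$. Proposition 2.6(2) and the Chernoff bound give the remaining claims. ∎

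The required size of $d$, here and below, does not depend on $\mathcal M'$.

**Lower bound in Theorem 3.1.** Let $\mathcal M'$ be a $\rho'$-zCDP extension, and suppose that $\rho'\le a^2n^2/(64\ell^2)$. For a good pair, Lemma 2.3 gives $\mathrm{KL}(\mathcal M'(D)\|\mathcal M(E))\le\rho'\ell^2$. By Lemma 4.6 and Proposition 2.6(3),
$$\mathbb E[A\mid\theta,D]\ge an/2-1.1\,\ell\sqrt{2\rho'}\ge0.3\,an.$$
Since $|A|\le\|\theta\|$, we obtain $\mathbb EA\ge an/4$ for large $d$. Lemma 4.5 with $\chi=1$ then gives $\rho'\ge a^2\ell/32$. In all cases,
$$\rho'\ge\min\Big\{\frac{\rho n^2}{512\,\ell^2},\ \frac{\rho\ell}{256}\Big\}.$$
Take $\ell=\lceil n^{2/3}\rceil$, which is at most $n/10$ for $n\ge2000$. This gives $\rho'\ge\rho n^{2/3}/2048$. ∎

**Lower bounds in Theorem 3.2.** By the choice of $C_\alpha$, we may assume that $an\ge32$ and that $n$ is large in terms of $\alpha$. Let $\mathcal M'$ be $(\alpha,\varepsilon)$-RDP. We first show that
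$$\Pr[A<an/4\mid\theta,D]\le\tfrac12\ \text{ for all good pairs}\quad\Longrightarrow\quad\varepsilon\ge\rho\ell/4096.\tag{13}$$
Take $\chi(x)=\max\{-1,\min\{x,1\}\}$. The integrand in Lemma 4.5 is always at least $-1$, and it is at least $an/4$ when $A\ge an/4$. Good pairs have probability at least $3/4$. The expectation is therefore at least $3an/32-1\ge an/16$, which proves (13).

We now make two choices of $\ell$. Both lie between $1$ and $n/10$ under our assumptions.

First take $\ell=\lceil\rho^{-1/3}\rceil$, and suppose that $\varepsilon\le\rho^{2/3}/32$. Pinsker's inequality along a path from $D$ to $E$ bounds the total variation distance between $\mathcal M'(D)$ and $\mathcal M'(E)$ by $\ell\sqrt{\varepsilon/2}\le1/4$. The right-hand side of (12) is at most $e^{-20}$. Hence the premise of (13) holds, even if $\mathcal M'(E)$ is only within distance $1/10$ of $\mathcal M(E)$. In all cases, $\varepsilon\ge\rho^{2/3}/4096$.

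For the term $\rho\log n$, we may assume $\rho\ge1/n$, since otherwise $\rho\log n\le C\rho^{2/3}$. Take
$$\ell=\left\lfloor\frac{\log n}{2\log(\alpha/(\alpha-1))}\right\rfloor.$$
Let $\mathcal M'$ be an extension, and suppose that $\varepsilon\le\rho\log n$. Iterating (1) along a path from $E$ to $D$, and starting from (12), we obtain
$$-\log\Pr[A<an/4\mid\theta,D]\ge\Big(1-\frac1\alpha\Big)^\ell\frac{\rho n^2}{400}-\alpha\varepsilon\ge\frac{\sqrt n}{400}-\alpha\log n\ge\log2.$$
By (13), in all cases $\varepsilon\ge c_\alpha\rho\log n$.

The quantity $R_\alpha(n,\rho)$ is at least each of the two lower bounds, and hence at least half their sum. ∎

### 4.6 Proof of Theorem 3.4

For the lower bound, take $f=S/(4\sqrt d)$ on the class used for Theorem 3.1. An extension $\tilde f$ with sensitivity $L$ gives the $\rho L^2$-zCDP extension $\mathcal N(\sqrt{2\rho}\,\tilde f(D),I)$ of $\mathcal M$. Hence $L\ge cn^{1/3}$.

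For the upper bound, let $F(D)$ minimize
$$G_D(u):=\sup_{E\in\mathcal H}\big\{\|u-f(E)\|^2-9\operatorname{dist}(D,E)^2\big\}.$$
The function $G_D(u)-\|u\|^2$ is finite and convex. Thus the minimizer exists, and
$$G_D(u)\ge G_D(F(D))+\|u-F(D)\|^2.\tag{14}$$

Let $t=t(D)$, and let $E_0\in\mathcal H$ be nearest to $D$. Since $\operatorname{dist}(E_0,E)\le2\operatorname{dist}(D,E)$ for every $E\in\mathcal H$, we have $G_D(f(E_0))\le0$. It follows that
$$-9t^2\le G_D(F(D))\le0,\qquad\|F(D)-f(E_0)\|\le3t.$$
In particular, $F=f$ on $\mathcal H$.

Let $D'$ neighbor $D$. Consider the term of $G_{D'}(F(D))$ indexed by $E$, and put $k=\operatorname{dist}(D,E)$. If $k\ge10(t+1)$, this term is at most
$$(k+4t)^2-9(k-1)^2\le-9t^2\le G_D(F(D)).$$
Otherwise, it exceeds the corresponding term of $G_D(F(D))$ by at most $18k\le180(t+1)$. Thus
$$G_{D'}(F(D))\le G_D(F(D))+180(t+1).$$
Adding the symmetric inequality and using (14) twice, we obtain $\|F(D)-F(D')\|^2\le180(\ell+1)$ whenever $t(D),t(D')\le\ell$.

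Now define
$$\tilde f(D):=f(D_*)+\big(1-t(D)/\ell\big)_+\big(F(D)-f(D_*)\big).$$
Since $\|F(D)-f(D_*)\|\le4n$, the sensitivity of $\tilde f$ is at most $\sqrt{180(\ell+1)}+4n/\ell$. Taking $\ell=\lceil n^{2/3}\rceil$ completes the proof. ∎

## 5 Evaluation for Synthetic Data Generation

We now state what the main theorems imply for the size of a synthetic release.

### 5.1 Setting

Let $\mathcal M$ output one synthetic record, and let $\mathcal M^N$ output $N$ independent records. We assume that $\mathcal M$ is $(\tau/n^2)$-zCDP on $\mathcal H$.

For example, consider an exponential family whose log-partition function is finite everywhere and has Hessian at most $I$. Suppose that its fitted natural parameter satisfies
$$\|\hat\theta(D)-\hat\theta(D')\|\le\sqrt{2\tau}\,\operatorname{dist}(D,D')/n\qquad(D,D'\in\mathcal H).$$
The Taylor bound used for Bernoulli distributions in Section 4.4 then gives our assumption. Nothing is required of the fitting procedure outside $\mathcal H$.

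### 5.2 Number of Synthetic Records

**Corollary 5.1.** Let $n\ge2000$. Such a generator has an extension $\mathcal M'$ for which, for every $N$, the mechanism $(\mathcal M')^N$ is zCDP with parameter
$$C\tau N(\log n)^{2/3}/n^{4/3}.$$
Conversely, for every $\tau>0$ and $N\ge1$, there is such a generator for which every extension of $\mathcal M^N$ has zCDP parameter at least $c\tau N/n^{4/3}$.

*Proof.* The first statement follows from Theorem 3.1 and the additivity of Rényi divergence over independent samples.

For the second, write the generator of Section 4.5 for $\rho=\tau N/n^2$ as $\mathcal N(v(D),I)$, and put $\mathcal M(D)=\mathcal N(v(D)/\sqrt N,I)$. Summing the outputs and dividing by $\sqrt N$ turns any extension of $\mathcal M^N$ into an extension of $\mathcal N(v(D),I)$. ∎

The extended generator still draws independent records from a distribution determined by the dataset. On $\mathcal H$, this distribution is unchanged.

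### 5.3 Summary of Results

Table 1 gives the worst-case orders for fixed $\tau$ and $\alpha$, omitting powers of $\log n$. Its last row applies Theorem 3.2 to the whole batch and assumes $C_\alpha\le\tau N\le n^2$.

**Table 1.** Privacy of $N$ synthetic records.

| Guarantee | Privacy parameter | At $N=n$ | Largest $N$ at a constant budget |
|---|---|---|---|
| zCDP on $\mathcal H$ only | $N/n^2$ | $n^{-1}$ | $n^2$ |
| Trivial zCDP extension, equal to $P_*$ off $\mathcal H$ | $N$ | $n$ | $1$ |
| Best zCDP extension | $N/n^{4/3}$ | $n^{-1/3}$ | $n^{4/3}$ |
| Best extension at one Rényi order | $(N/n^2)^{2/3}$ | $n^{-2/3}$ | $n^2$ |

## 6 Related Work

This section compares our results with earlier ones and records the origin of the ideas that we use.

### 6.1 Privacy of Sampling

Miura et al. [17] analyze one generator on one class of datasets, for neighboring pairs and a finite range of Rényi orders. Our upper bounds assume the stronger condition (3), but allow any generator and any class. Our lower bounds hold even under this stronger condition.

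Iverson et al. [12] and Zare Moayedi et al. [20] give private Gaussian samplers without restrictions on the dataset. They use stable weighted statistics and private tests, and obtain $(\varepsilon,\delta)$-differential privacy. Afzali et al. [1] construct $(\varepsilon,\delta)$-private samplers and learners for every learnable class of distributions. These works aim at accuracy on random inputs. We instead preserve a given mechanism exactly on a given class, and allow no additive $\delta$.

### 6.2 Extension of Private Mechanisms and Statistics

The closest earlier result is the extension theorem of Borgs et al. [3] for pure differential privacy. It applies McShane's formula [14] to log-densities and then normalizes. Step 3 of Proposition 4.3 follows the same plan. The majorants, the subcube representatives and the consistency statement (8) make this plan work without bounded likelihood ratios.

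The use of majorants is in the spirit of Hajłasz's pointwise description of Sobolev functions [10], and our blocks form a Whitney-type decomposition of a walk. The weights in Section 4.4 play a role similar to release probabilities in Rényi-private partition selection [11].

Blocki et al. [2] introduced restricted sensitivity. Raskhodnikova and Smith [18] studied Lipschitz extensions of vector-valued graph statistics, including obstructions to lossless extension. Johnson and Lindenstrauss [13] showed that maps from subsets of $\ell_1$ into $\ell_2$ cannot always be extended with a bounded loss. Thus the presence of some loss in Theorem 3.4 is expected, and our contribution is its order in the number of records. The variational upper bound there is related to Minty's extension theorem [15].

### 6.3 Fingerprinting Lower Bounds

Lemma 4.5 adapts the fingerprinting and tracing arguments of Bun et al. [6] and Dwork et al. [8]. The condition defining $\mathcal T$ is a form of resilience [19]. We combine these ideas with a separated subset of $\mathcal T$. On that subset the generator appears more private than any mechanism that stays accurate on all of $\mathcal T$ can be.

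## 7 Conclusion

We studied the cost of removing a restriction on datasets from a mechanism that satisfies the zCDP group privacy bound on the restricted class. For zCDP, the worst-case factor is $n^{2/3}$ up to a factor $(\log n)^{2/3}$, which disappears when $\rho\ge n^{-2/3}\log n$. One Rényi order is cheaper, but its cost is still unbounded in $n$. Despite these losses, a per-record parameter of order $1/n^2$ on any class suffices for an unconditionally private full-size synthetic release.

Three questions remain open: the exact logarithmic factors for small $\rho$, the cost when the dimension is small compared with $n$, and the conditions under which an extension can be sampled efficiently.
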